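# Optimal Progressive Recall for Entity Resolution Using an Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online entity resolution strategy asks an oracle whether pairs of records match, and is judged by how quickly its recall grows. Existing approximation guarantees for this objective count only positive answers and lose polynomial factors. We count every question and determine the best attainable recall curve, up to constants, in three settings. Without similarity scores, one parameter-free strategy is within a constant factor of every competitor, for all cluster sizes and all budgets, even if the competitor is told both. Under sparse edge noise, the same holds for a second strategy on data sets with a constant fraction of singletons. Under constant noise, the curve changes abruptly at cluster size about $\sqrt n$. We give an efficient strategy and, assuming the planted clique conjecture, prove it optimal among efficient strategies on such data sets when no cluster is near the critical size.

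## 1. INTRODUCTION

Entity resolution (ER) groups the records of a data set by the entity they describe. In the oracle model [15, 16], a strategy pays for each question about a pair of records, and obtains further matches by transitivity. A user who may stop at any moment wants many matches early. Firmani, Saha and Srivastava [2] formalized this goal as *progressive recall*, the area under the curve of recall against questions.

They compare strategies with an ideal one that already knows the clustering. A single negative answer can make that ratio infinite, so their analysis counts positive answers only. On this measure, the strategies of [16] and [15] lose factors $\Omega(n)$ and $\Omega(\sqrt n)$, and a factor $O(\sqrt n)$ is stated for a hybrid strategy. Negative answers, however, are paid for too. This leaves two questions. What recall can be attained with $t$ questions? Can one strategy attain it for all $t$, without knowing the cluster sizes?

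For an example without scores, take $n$ records and a budget of $n$ questions. One entity has $\sqrt n$ records, half of the records form entities of size $n^{1/3}$, and the rest are singletons. Asking random pairs finds about $n^{1/3}$ matches. Comparing one random record with all others finds about $n^{2/3}$, and so does completing the first entity in which a match appears. The optimum is of order $n$. With constant probability, one of the $n^{1/3}$ random matches lies in the large entity, and a good strategy must recognize it without spending much on the others.

### 1.1 Contributions

We compare a strategy with the best one that sees the same scores and also knows the budget and all the cluster sizes.

First, we solve the problem without scores (Theorem 1). Up to an absolute constant, the optimal curve is the value of an explicit fractional knapsack problem. One strategy attains it on every data set and at every budget. It ranks the clusters discovered so far by a *pessimistic* estimate of their size.

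Second, we give a constant-factor approximation under the edge noise model of [2] (Theorem 2). Clusters of at least four records can be resolved within a constant factor of the ideal curve. We determine the unavoidable loss on clusters of two and three records.

Third, we treat scores that are wrong on a constant fraction of the pairs (Theorem 3). Clusters somewhat larger than $\sqrt n$ can be resolved at the ideal rate. For a cluster of size $s\le n^{1/2-\varepsilon}$, the planted clique conjecture implies that an efficient strategy finds even one of its matches with probability only $O(ts^2/n^2)$. This is the rate of asking random pairs. Our strategy completes almost every cluster that it discovers, and therefore reaches a $1-\delta$ fraction of any efficient competitor's recall with a constant factor more questions, for budgets $t\ge n$. Smaller budgets incur a vanishing additive loss.

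The optimality claims in Theorems 2 and 3 assume that a constant fraction of the records are singletons. Theorem 1 makes no assumption.

### 1.2 Related Work

**Total number of questions.** Wang et al. [16] and Vesdapunt et al. [15] minimize the cost of complete resolution. Mazumdar and Saha analyze their heuristics under general noise [11], and give nearly tight worst-case bounds on that cost [10]. These bounds do not describe the recall at smaller budgets.

**Limited budgets.** Progressive methods [13, 18] are evaluated mainly by experiment, and [3] analyzes progressive blocking. The closest algorithm to our first one is that of Bressan et al. [1]. It tests a random pivot on a sample, completes its cluster after a match, and misses $O(n^3/t)$ pairs. That guarantee is additive and worst-case. Ours is multiplicative and holds for each list of cluster sizes, in the spirit of the unlabeled instance optimality of [5].

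**Index rules.** Analyzing a priority rule through the running minimum of its priorities goes back to Weber [17]. Thresholds that relax as evidence accumulates are used in [4] to find a biased coin.

**Planted clique.** A connection to clustering with a faulty oracle appears in [9]. Rácz and Schiffer [14] show that about $n^2/s^2$ probes are needed to find a planted $s$-clique when reading the graph is charged. Here all scores are free. Our reduction builds on the embedding and concentration technique of Hirahara and Shimizu [7], which is sharpened in [12]. Their distinguishing bounds are additive, whereas we need a multiplicative bound on a rare event.

### 1.3 Outline

Section 2 states the problem and Section 3 introduces our priority. Section 4 describes the strategies, and Section 5 proves the three theorems.

## 2. PROBLEM FORMULATION

A set of $n\ge2$ records is partitioned into clusters $c_1,\dots,c_k$ of sizes $s_1\ge\dots\ge s_k$. We call this list of sizes the *profile*, and write $p_i=s_i/n$. Record names carry no information, so the clustering is uniformly random given the profile. Let $E^+$ be the set of matching pairs, assumed nonempty. If $s_i\ge2$, a random pair lies in $c_i$ with probability

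$$d_i=\frac{s_i(s_i-1)}{n(n-1)}\in[\,p_i^2/2,\ p_i^2\,].$$

**Scores.** Given the clustering, each pair independently receives a score, drawn from $f_+$ if it matches and from $f_-$ otherwise. Strategies read scores for free. We consider three settings.

- *No scores:* $f_+=f_-$.
- *Sparse noise:* some known scores are *flagged*. A matching pair is flagged with probability at least $1/2$. A non-matching pair is flagged with probability $\beta/n$, where $1\le\beta=O(\log n)$. For a constant $L$, the likelihood ratio $f_+/f_-$ is at most $Ln/\beta$ on flagged scores and at most $L$ elsewhere.
- *Constant noise:* $f_+\ne f_-$ are fixed, known distributions on a finite set, with $f_+\le Lf_-$. We flag the scores at which $f_+>f_-$. Let $\varphi_+$ and $\varphi_-$ be the two flag probabilities, and let $\Delta=\varphi_+-\varphi_->0$.

Sparse noise covers the edge noise model of [2] with $\alpha\le n/2$ and $\beta$ as above. To see this, flag the scores above $0.1$, and take the densities left unspecified there to be within constant factors of uniform.

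### 2.1 Progressive Recall

A match can be inferred when its two records are joined by a path of YES answers. Let $\mathtt{pairs}_A(t)$ be the expected number of such pairs after strategy $A$ asks $t$ questions, and let $\mathtt{recall}_A(t)=\mathtt{pairs}_A(t)/|E^+|$. Progressive recall is the sum of $\mathtt{recall}_A$ up to a horizon.

Let $\mathtt{ideal}_z(t)$ be the largest number of pairs that $t$ YES answers can connect within clusters of size at least $z$. By convexity, it is attained by spanning one cluster at a time, largest first [2]. The same rule is optimal for any family of disjoint sets.

### 2.2 Oracle Problem

Let $\mathrm{OPT}(t)$ be the supremum of $\mathtt{pairs}_A(t)$ over all strategies $A$, which may depend on the profile, on $f_\pm$ and on $t$.

PROBLEM 1. *Determine $\mathrm{OPT}(t)$, and find one strategy that approximates it for all profiles and all $t$.*

A factor that holds for every $t$ also holds for progressive recall at every horizon.

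We write $X\lesssim Y$ for $X=O(Y)$. Without scores, all hidden constants are absolute. Otherwise they may depend on the fixed parameters of the statement, but never on $n$, $t$ or the profile.

## 3. PRIORITY OF QUESTIONS

A *seed* is a pair $(v,u)$ known to match. Its *list* consists of the $n-1$ records other than $v$, with $u$ last and the others in uniformly random order. To *advance* the seed is to ask $v$ against the next entry of its list. If $x$ entries have been asked and $y$ of them matched, the *priority* of the seed is

$$\frac{\psi(y+1)}{x+1},\qquad\text{where }\ \psi(j)=\frac{j}{1+j^{-1/4}}\in[\,j/2,\ j\,].\tag{1}$$

The discount in $\psi$ fades as evidence accumulates. This favors a seed that is already far advanced over an untested seed from a cluster of similar size.

Suppose that the cluster of the seed has size $s=pn$. Let $G_1<\dots<G_{s-1}=n-1$ be the positions of the matches in the list. The lowest priority that the seed ever has is its *level*,

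$$\Lambda=\min_j\ \psi(j)/G_j .$$

Let $J$ be the first index attaining this minimum. We call $T=G_J$ the *trial length* of the seed. Note that $\Lambda\ge1/(2T)$.

LEMMA 1. *There is an absolute constant $C_1$ such that $\mathsf E[T]\le C_1/p$.*

PROOF. If $s=2$, then $T=n-1\le2/p$. Otherwise let $\rho=(s-2)/(n-2)\ge p/3$.

The number of matches among the first $x\le n-2$ entries is hypergeometric with mean $\rho x$, so the Chernoff bounds apply to it [8]. If $\rho G_j>j+j^{2/3}$, then the prefix of length $\lfloor(j+j^{2/3})/\rho\rfloor$ has fewer than $j$ matches. If $\rho G_j<j-j^{2/3}$, then the prefix of length $\lfloor(j-j^{2/3})/\rho\rfloor$ has at least $j$. In either event the prefix has length at most $n-2$. Hence

$$\Pr\big[\,|\rho G_j/j-1|>j^{-1/3}\,\big]\lesssim e^{-\Omega(j^{1/3})}.$$

Let $h=\lfloor j/16\rfloor\ge1$. If this deviation occurs at neither $j$ nor $h$, then

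$$\frac{\rho G_j}{\psi(j)}\le(1+j^{-1/3})(1+j^{-1/4}),\qquad \frac{\rho G_h}{\psi(h)}\ge(1-h^{-1/3})(1+2j^{-1/4}).$$

For $j$ above an absolute constant, the second bound exceeds the first, so $J\ne j$. Thus $\Pr[J=j]\lesssim e^{-\Omega(j^{1/3})}$.

Put $G_0=0$. The gaps $G_j-G_{j-1}$ are exchangeable, and $\Pr[G_1>x]\le(1-\rho)^x$ for integers $x\ge0$. Therefore $\mathsf E[G_j^2]\le j^2\,\mathsf E[G_1^2]\le2j^2/\rho^2$. By Cauchy–Schwarz,

$$\mathsf E[T]\le\sum_j\sqrt{\mathsf E[G_j^2]\Pr[J=j]}\lesssim1/\rho.\qquad\square$$

A random pair therefore creates expected trial length at most $\sum_i d_iC_1/p_i\le C_1$. On every profile, testing all the seeds costs only a constant times the effort of finding them.

## 4. ORACLE STRATEGIES

All three strategies run in polynomial time, and none is told the profile or the budget.

### 4.1 No Scores

Let $B=\lceil6C_1\rceil+2$.

**Algorithm 1** SCAN.

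```
1: for b = 1, 2, 4, ... do
2:     discard all seeds
3:     ask b independent uniformly random pairs; each YES is a live seed
4:     repeat B·b times, while some seed is live
5:         advance the live seed of highest priority (1),
           breaking ties in favor of the seed advanced last
6:         if its list is exhausted, retire all seeds of its cluster
```

Different seeds have independent lists. Line 6 is possible because an exhausted list reveals the whole cluster. The analysis charges for repeated questions, so skipping them only helps.

### 4.2 Sparse Noise

Consider the graph of flagged pairs, and let $\ell=\ln^2n$. A record is *quiet* if its degree is at most $\ell$. A pair is *certified* if it has at least $\ell/10$ common neighbors, or if it lies in a 4-clique of quiet records. The strategy CERTIFY prepares three lists of questions.

1. A spanning star of each component of the certified pairs, largest component first.
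2. The uncertified flagged pairs of quiet records, in random order.
3. One side of each flagged triangle of quiet records that has no certified side, with the triangles in random order.

It asks the three lists one after another, in uniformly random order.

### 4.3 Constant Noise

Fix $\delta\in(0,1)$. Let $e_j=\exp(-j\Delta^2/2)$, and choose $j_0$ such that $\sum_{j>j_0}e_j\le\delta/3$.

**Algorithm 2** GROW$(v,u)$.

```
1: S ← {v, u}
2: for each other record w, in uniformly random order, do
3:     if |S| ≤ j0, or at least a (φ₊ + φ₋)/2 fraction of the
       pairs between w and S are flagged, then
4:         ask (v, w), and add w to S if the answer is YES
```

The strategy FILTER alternates between the questions of two threads.

**Large clusters.** Let $Y_{uw}$ be the flag indicator of $(u,w)$ minus $\varphi_-$. Link $u$ and $v$ if

$$Z_{uv}=\sum_{w\ne u,v}Y_{uw}Y_{vw}>3\sqrt{n\ln n}.$$

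Ask a spanning star of each linked component, largest first.

**Small clusters.** In round $b=1,2,4,\dots$, ask $b$ independent random pairs and run GROW on each one that matches. Abandon the round after $B'b$ questions, where $B'$ is a constant fixed in Lemma 7. Questions whose answer follows from earlier YES answers are skipped, so this thread receives fewer than $n$ YES answers in total.

## 5. ANALYSIS OF STRATEGIES

### 5.1 No Scores

For a budget $t$, put $m=\min(t,n)$ and $g_i=1+p_im$. With $i$ ranging over the non-singleton clusters, define

$$\Phi(t)=\max\Big\{\sum_i x_ig_i^2\ :\ 0\le x_i\le\min(1,tp_i^2),\ \ \sum_ix_i\le t/m\Big\}.$$

Here $x_i$ stands for the probability that $c_i$ is discovered and then pursued. Pursuing it takes $m$ questions and yields about $g_i^2$ pairs.

THEOREM 1. *Without scores, for every profile and every $t\ge1$,*

$$\Phi(t)\ \lesssim\ \mathtt{pairs}_{\rm SCAN}(t)\ \le\ \mathrm{OPT}(t)\ \lesssim\ \Phi(t).$$

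The first inequality is Lemma 2, and the last is Lemma 4.

LEMMA 2. $\mathtt{pairs}_{\rm SCAN}(t)\gtrsim\Phi(t)$.

PROOF. If $b\le t\le\lambda b$, then dividing a feasible solution for $t$ by $\lambda$ makes it feasible for $b$, and each $g_i$ falls by a factor of at most $\lambda$. So $\Phi(t)\le\lambda^3\Phi(b)$. The first question finds $\sum_id_i\ge\Phi(1)/8$ pairs in expectation, which settles $t<2(B+1)$. For larger $t$, some round with $t/(4(B+1))\le b\le t$ has finished. It remains to show that round $b$ finds $\Omega(\Phi(b))$ pairs in expectation.

Let $m$, $g_i$ and an optimal solution $x$ refer to the budget $b$. Cluster $c_i$ receives a seed with probability $1-(1-d_i)^b\gtrsim x_i$. This accounts for the terms of $\Phi(b)$ with $p_im\le1$, where $g_i\le2$. We now account for the others.

*Order of work.* Say that a seed *commits* when the entry at its position $T$ is asked. At that moment its priority equals its level $\Lambda$. Every other live seed has priority, and hence level, at most $\Lambda$. The committed seed never drops below $\Lambda$, so it is advanced until its list or the round ends. Define the level of a cluster as the highest level of its seeds. It follows that seeds commit in distinct clusters, in non-increasing order of cluster level, and that each has the level of its cluster.

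Let $r=\lceil b/m\rceil$, so that $rm\le2b$, and $r=1$ if $b<n$. Suppose that all trial lengths sum to at most $6C_1b$. Then the first $r$ seeds to commit are each advanced at least $\min(m,n-1)\ge m/2$ times within the round. If fewer than $r$ clusters have seeds, this holds for one seed in each of them.

Suppose that such a seed has $j-1$ matches just before position $\min(m,n-1)$. Its priority there is at least $\Lambda$, so $j\ge\psi(j)\ge\Lambda m/2$. Counting $v$ and $u$, it has connected $j+1$ records, and hence at least $(\Lambda m)^2/8$ pairs.

*Comparison with $x$.* For each $i$ with $p_im>1$, mark each seed of $c_i$ independently with probability $x_i/(4bd_i)\le1/2$. Call one of the $b$ random pairs *good for $i$* if both of the following hold.

- (a) It is a marked seed of $c_i$ with trial length at most $2C_1/p_i$.
- (b) The other $b-1$ pairs give no marked seed of $c_i$, fewer than $b/m$ marked seeds in all, and total trial length at most $4C_1b$.

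By Lemma 1 and Markov's inequality, (a) has probability at least $x_i/(8b)$, and each of the three parts of (b) fails with probability at most $1/4$. Conditions (a) and (b) are independent, and at most one pair is good for $i$. So the set $I$ of clusters with a good pair contains $i$ with probability at least $x_i/32$.

Suppose that $I$ is nonempty. Then $|I|\le r$, and the total trial length is at most $4C_1b+2C_1m\le6C_1b$. Every $i\in I$ has level at least $p_i/(4C_1)$. Since SCAN serves the $r$ highest levels, it finds $\Omega\big(\sum_{i\in I}g_i^2\big)$ pairs. Taking expectations completes the proof. □

**Analysis of an arbitrary strategy.** Negative answers can make a record more likely to belong to a given cluster. We control this effect by a switching argument.

Fix the coins of the strategy. Choose a cluster size $\sigma$ such that at least $n/2$ records lie in clusters of size at most $\sigma$, and at least $n/2$ lie in clusters of size at least $\sigma$. Call clusters of the first kind *light*. Let $D=\lfloor n/(16\sigma)\rfloor$.

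For the analysis, each record starts *hidden*, and its cluster index is disclosed when it becomes *exposed*. A question is processed in at most three *steps*. First, each hidden endpoint that has already appeared in $D$ questions is exposed, in a *forced step* of its own. Then comes the *answer step*, which exposes both endpoints if the answer is YES.

Thus a hidden record has received at most $D$ answers, all NO. There are at most $2t/(D+1)\le32t\sigma/n$ forced steps. We *halt* as soon as more than $n/16$ records of light clusters are exposed.

Given the history of answers and disclosures, the assignment of records to cluster indices is uniform among those consistent with it. Let $Q_i$ be the current number of answered questions with an endpoint in $c_i$.

LEMMA 3. *Condition on a history that has not halted. Let $v$ be hidden and let $y\le n/8$. Let $\mathcal E$ be either the sure event or the event $u\in c_i$ for a fixed $u\neq v$. Then*

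$$\Pr[v\in c_i,\ \mathcal E,\ Q_i\le y]\ \le\ 4p_i\,\Pr[\mathcal E,\ Q_i\le y+n/16].$$

PROOF. Take an assignment $X$ in the left event. Call $w$ a *partner* if it is a hidden record of a light cluster, it has not been asked against any member of $c_i$, and no member of its cluster has been asked against $v$. There are at least $n/2-n/16-y-D\sigma\ge n/4$ partners.

Exchange the cluster indices of $v$ and a partner $w$. The resulting assignment $X'$ is consistent with the history and satisfies $\mathcal E$, and $Q_i$ grows by at most $D$. The map $(X,w)\mapsto(X',w)$ is injective, and $w\in c_i$ under $X'$. So each $X'$ arises at most $s_i$ times, and double counting gives the claim. □

LEMMA 4. $\mathrm{OPT}(t)\lesssim\Phi(t)$.

PROOF. Let $H=\{i:s_i\ge\max(\sigma,2)\}$, so $|H|\le n/\sigma$. If $\sigma\ge2$, then $\sum_{s_i<\sigma}s_i^2\le\sigma n/2\le\sum_Hs_i^2$. Hence $|E^+|\le\sum_Hs_i^2$, which is also clear for $\sigma=1$. The feasible solution $x_i=\min(1,t\sigma/n^2)$ on $H$ gives

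$$\Phi(t)\gtrsim\min(1,t\sigma/n^2)\,|E^+|\qquad\text{if }t>n/32.\tag{2}$$

We may therefore assume that $t\le n^2/\sigma$. Then $x_i=t\sigma p_i/(ng_i)$ on $H$ is also feasible, because $x_i\le tp_i^2$ and $x_i\le t\sigma/(nm)\le1$. It gives

$$\Phi(t)\ge\frac{t\sigma}{2n}\Big(1+\frac{\sigma m}{n}\Big)\qquad\text{if }\sigma\ge2.\tag{3}$$

Call a step *safe for $i$* if $Q_i\le n/16$ just before it. Lemma 3 bounds three probabilities, conditional on the history.

- The step is safe and a given hidden record lies in $c_i$: at most $4p_i$.
- The step is safe and $u,v\in c_i$, where $v$ is hidden: at most $4p_i\Pr[u\in c_i]$.
- The same event when $u$ is also hidden: at most $16p_i^2$, by two applications.

Let $N_i$ be the number of records of $c_i$ that are exposed when the process ends or halts. Let $Q_i^*$ be the final value of $Q_i$, so that $\sum_iQ_i^*\le2t$.

*Growth.* If some step is unsafe for $i$, then $N_i\le s_i\le16p_iQ_i^*$. The first two bounds control the exposures at safe steps. Together they give

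$$\mathsf E[N_i]\lesssim p_i\big(\mathsf E[Q_i^*]+t\sigma/n\big).\tag{4}$$

*Discovery.* Let $i\in H$. The first exposure in $c_i$ occurs at a safe step with probability at most $128p_it\sigma/n+16tp_i^2\lesssim tp_i^2$. If it occurs at an unsafe step, then more than $n/16$ earlier safe answer steps had a hidden endpoint in $c_i$. The expected number of such steps is at most $8tp_i$. So this case has probability at most $128tp_i/n\le128tp_i^2$. Thus

$$\Pr[N_i>0]\lesssim\min(1,tp_i^2)\qquad(i\in H).\tag{5}$$

*Moments.* Given any history, the expected number of later exposures in $c_i$ is $O(p_im)$. For $t>n/32$, this holds because $s_i\le32p_im$. For $t\le n/32$, all of the at most $3t$ steps are safe, and each exposes at most $8p_i$ records of $c_i$ in expectation. A step exposes at most two records. Applying this bound after the first exposure, and then after every exposure, gives

$$\mathsf E[N_i]\lesssim g_i\Pr[N_i>0],\qquad \mathsf E[N_i^2]\lesssim g_i\,\mathsf E[N_i].\tag{6}$$

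If the process does not halt, the strategy finds at most $N_i^2$ pairs in $c_i$. For $i\in H$, put $x_i=\mathsf E[N_i]/g_i$. By (5) and (6), $x_i\lesssim\min(1,tp_i^2)$. By (4) and $p_i/g_i\le1/m$, we have $\sum_Hx_i\lesssim t/m$. A constant multiple of $x$ is therefore feasible, and

$$\sum_{i\in H}\mathsf E[N_i^2]\lesssim\sum_{i\in H}x_ig_i^2\lesssim\Phi(t).$$

Summing (4) over the light clusters gives $\sum_{\rm light}\mathsf E[N_i]\lesssim t\sigma/n$. Non-singleton clusters outside $H$ are light, and exist only if $\sigma>2$. By (6) and (3), they contribute $O(\Phi(t))$.

Finally, halting is impossible if $t\le n/32$. Otherwise it has probability $O(t\sigma/n^2)$ by Markov's inequality. Crediting the strategy with all of $E^+$ in that event adds $O(\Phi(t))$, by (2). □

This proves Theorem 1. It also follows that SCAN is optimal up to a constant for *every* $f_\pm$ if reading a score costs as much as a question. Indeed, a score can be simulated by asking the oracle and then sampling from $f_+$ or $f_-$.

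### 5.2 Sparse Noise

Let $k_2$, $k_3$ and $k_4$ count the clusters of size two, three, and at least four. Define

$$\Xi(t)=\mathtt{ideal}_4(t)+\min\Big(t,\ k_3,\ \frac{tk_3}{\beta^3}\Big)+\min\Big(k_2,\ \frac{tk_2}{n\beta}\Big).$$

THEOREM 2. *Under sparse noise, for large $n$, every profile and every $t\ge1$, we have $\mathtt{pairs}_{\rm CERTIFY}(t)\gtrsim\Xi(t)$. If the profile has at least $\eta n$ singletons, for a constant $\eta>0$, then $\mathrm{OPT}(t)\lesssim\Xi(t)$.*

PROOF. Write $\varphi=\beta/n$. Let $\mathcal G$ be the event that all of the following hold.

- Every record is in at most $\ell/25$ flagged non-matching pairs.
- Every pair inside a cluster larger than $\ell/2$ has at least $\ell/10$ common neighbors.
- No record of a cluster larger than $4\ell$ is quiet.
- Every flagged 4-clique among the clusters of size at most $4\ell$ lies in one cluster.

The first three hold with probability $1-o(1)$ by Chernoff bounds. A 4-clique meeting $r\ge2$ clusters has at least $r+1$ non-matching sides. So the expected number of violations of the fourth is $O\big(\sum_{r=2}^4n^r\ell^{4-r}\varphi^{r+1}\big)=o(1)$.

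On $\mathcal G$, every certified pair matches, and clusters larger than $\ell/2$ are wholly certified. The records of all other clusters are quiet, and no pair in a cluster of size two or three is certified.

*List 1.* Let $4\le s_i\le\ell/2$. Four fixed members of $c_i$ form a flagged clique with probability at least $2^{-6}$. Each other member is independently flagged to the first three with probability at least $1/8$. So with constant probability, $\mathcal G$ holds and $c_i$ contains a certified component of size at least $1+(s_i-1)/16$. The same is true of larger clusters.

Suppose that $\mathtt{ideal}_4(t)$ spends $t_i$ questions on $c_i$. Then at most $t_i$ questions on such a component yield at least $1/256$ as many pairs. Largest-first order is optimal on the components, so List 1 finds $\Omega(\mathtt{ideal}_4(t))$ pairs in expectation.

*Lists 2 and 3.* In a cluster of size $s$, a flagged pair lies in no flagged 4-clique of that cluster with probability at most $(31/32)^{\lfloor(s-2)/2\rfloor}$. Hence each cluster has $O(1)$ such pairs in expectation, and $O(1)$ triples containing such a pair. The expected number of flagged triangles that meet several clusters, all of size at most $4\ell$, is at most

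$$\beta^3+n\varphi^2\sum_{s_i\le4\ell}s_i^2\ \lesssim\ \beta^3+k_4 .$$

On $\mathcal G$, the lengths of Lists 2 and 3 are thus bounded by random variables with means $O(n\beta)$ and $O(\beta^3+k_3+k_4)$.

A fixed cluster of size three is a flagged triangle with probability at least $1/8$. By Markov's inequality and a union bound, with probability at least $1/16$ it is represented in List 3 and that list has length $O(\beta^3+k_3+k_4)$. The first $t$ questions of List 3 therefore find

$$\Omega\Big(k_3\min\Big(1,\frac{t}{\beta^3+k_3+k_4}\Big)\Big)$$

pairs in expectation. This covers the second term of $\Xi$ if $k_4\le k_3$. Otherwise that term is at most $\min(t,k_4)\le\mathtt{ideal}_4(t)$. The same argument shows that List 2 covers the third term. Each list is asked first with probability $1/3$, which proves the first claim.

*Arbitrary strategies.* Clusters of size at least four contribute at most $\mathtt{ideal}_4(t)$ pairs, and those of size three contribute at most $2t$.

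Fix a cluster $c$ of size $s\in\{2,3\}$, and disclose all other non-singleton clusters. Then $c$ is a uniformly random subset of a pool of $M\ge\eta n$ records. Answering NO to every question within the pool does not change the run before its first question inside $c$.

Let $\lambda(S)$ be the product of the likelihood ratios of the pairs in a set $S$. Let $\mathsf E_0$ denote expectation when all pool scores come from $f_-$. By a change of measure, the probability that the strategy asks inside $c$ is at most

$$\binom Ms^{-1}\,t\ \mathsf E_0\Big[\max_{e}\sum_{S\supseteq e,\ |S|=s}\lambda(S)\Big],\tag{7}$$

where $e$ ranges over the pairs in the pool. For $s=2$, the maximum is at most $L/\varphi$, so (7) is $O(t/(n\beta))$.

For $s=3$, let $D_1$ be the largest degree in the flagged pool graph, and let $D_2$ be the largest number of common neighbors of a pair. The maximum in (7) is at most

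$$L^3\varphi^{-1}\big(D_2\varphi^{-2}+2D_1\varphi^{-1}+n\big).$$

We have $\mathsf E_0[D_1]=O(\log n)$. Also $\mathsf E_0[D_2]=O(1)$, since $\Pr[D_2\ge j]\le n^2(\beta^2/n)^j$. So (7) is $O(t/\beta^3)$. Summing over the clusters proves the second claim. □

### 5.3 Constant Noise

Let $z=\lceil7\Delta^{-2}\sqrt{n\ln n}\,\rceil$, and define

$$\Psi(t)=\mathtt{ideal}_z(t)+\sum_{s_i<z}\min(1,tp_i^2)\binom{s_i}{2}.$$

Let $G(N,q)$ be the random graph of edge density $q$, and let $G(N,q,K)$ be that graph with a clique added on $K$ random vertices. We use the planted clique conjecture at every constant density (see, e.g., [6]). We state it for circuits, because competitors receive the profile as advice.

CONJECTURE (PC). *Fix $q\in(0,1)$, $\gamma>0$ and a polynomial size bound. For all large $N$ and all $K\le N^{1/2-\gamma}$, no randomized circuit of that size has acceptance probabilities on $G(N,q,K)$ and $G(N,q)$ that differ by more than $1/2$.*

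A strategy is *efficient* if it is implemented by randomized circuits whose size is bounded by a fixed polynomial in $n$. The circuits may depend on the profile and on $t$.

THEOREM 3. *Fix a constant noise model, $\delta,\eta\in(0,1)$ and $\varepsilon\in(0,1/2)$. There are integer constants $C$ and $\kappa$ such that the following hold for large $n$.*

*(a) For every profile and every $t\ge n$, $\ \mathtt{pairs}_{\rm FILTER}(Ct)\ge(1-\delta)\Psi(t)$.*

*(b) Assume PC. Suppose that the profile has at least $\eta n$ singletons and no size strictly between $n^{1/2-\varepsilon}$ and $z$. Then every efficient strategy $A$ satisfies, for all $t\ge1$, both $\mathtt{pairs}_A(t)\le\Psi(\kappa t)$ and*

$$\mathtt{recall}_{\rm FILTER}(C\kappa t)\ \ge\ (1-\delta)\,\mathtt{recall}_A(t)-\kappa n^{-2\varepsilon}.$$

*The last term can be omitted when $t\ge n$.*

**Analysis of FILTER.** We treat the two threads in turn.

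LEMMA 5. *With probability $1-o(1)$, for every $t$, the first $t$ questions of the large-cluster thread find $\mathtt{ideal}_z(t)$ pairs in clusters of size at least $z$.*

PROOF. The sum $Z_{uv}$ has independent terms in $[-1,1]$. Its mean is $(s_i-2)\Delta^2$ if $u,v\in c_i$, and $0$ if $u$ and $v$ do not match. By Hoeffding's inequality, it deviates by $3\sqrt{n\ln n}$ with probability at most $2n^{-9/2}$. If no pair deviates, then all links are matches, and every cluster of size at least $z$ is a component. □

LEMMA 6. *Started in a cluster of size $s=pn$, GROW recovers the whole cluster with probability at least $1-\delta/3$. It receives $O(1/p)$ NO answers in expectation.*

PROOF. When $w$ is considered, this call has not yet examined the scores between $w$ and $S$. So if $|S|=j>j_0$, the test rejects a member, or passes a non-member, with probability at most $e_j$. Until the first rejection, each value of $j$ is used for at most one member. This proves the first claim.

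The $s-2$ remaining members split the random order into $s-1$ gaps. Their relative order and the scores inside the cluster determine $S$ in each gap. Given this information, each gap holds $(n-s)/(s-1)\le2/p$ non-members in expectation. The expected number of gaps with $|S|=j$ is at most two, since a member is rejected with probability at most $1/2$. The expected number of NO answers is therefore at most $(4/p)\big(j_0+\sum_{j>j_0}e_j\big)$. □

LEMMA 7. *For a suitable $B'$ and every $t\ge n$, the small-cluster thread recovers each non-singleton $c_i$ within $O(t)$ questions with probability at least $(1-\delta)\min(1,tp_i^2)$.*

PROOF. Take the first round with $b\ge2t\ln(3/\delta)$. It gives $c_i$ a seed with probability at least

$$1-e^{-bp_i^2/2}\ge(1-\delta/3)\min(1,tp_i^2).$$

Condition on this event, which is independent of the scores. The expected number of seeds is now at most $1+bd_i$ in $c_i$, and at most $bd_j$ in every other $c_j$. By Lemma 6, if the round were never abandoned, its expected length would be at most

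$$b+n+O\Big(1/p_i+b\sum_jd_j/p_j\Big)=O(b).$$

Choose $B'$ so that the round is abandoned with probability at most $\delta/3$. The first seed in $c_i$ fails to recover it with probability at most $\delta/3$. All rounds up to this one use at most $2B'b=O(t)$ questions. □

**Analysis of an efficient strategy.** We show that the scores do not help to discover a small cluster, beyond a constant factor.

LEMMA 8. *Assume PC, and let $\kappa=\lceil40L/\eta^2\rceil$. Suppose that there are at least $\eta n$ singletons, and let $c$ be a cluster of size $2\le s\le n^{1/2-\varepsilon}$. For large $n$, an efficient strategy asks a pair inside $c$ within $t$ questions with probability at most $\kappa ts^2/n^2$.*

PROOF. We may assume that $t\le n^2$. Let $q=1/L<1$, and write $f_-=qf_++(1-q)f_0$ for a distribution $f_0$. Let $M$ be $s$ plus the number of singletons.

*Simulation.* Given a graph $\Gamma$ on $\{1,\dots,M\}$, perform the following experiment. Treat the vertices as a pool of records. Draw the score of a pool pair from $f_+$ if it is an edge, and from $f_0$ otherwise. Add the other non-singleton clusters, draw all remaining scores as in the model, and shuffle the record names. Run the strategy for $t$ questions, answering NO within the pool and correctly elsewhere.

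Let $a(\Gamma)$ be the probability that the pair $\{1,2\}$ is asked. Relabeling the vertices other than $1$ and $2$ does not change it.

Put $K=s-2$. Let $\Gamma_1$ be $G(M,q)$ with a clique on $1$, $2$ and $K$ further random vertices. On $\Gamma_1$, the experiment agrees with a real run up to the first question inside $c$. By symmetry and a union bound, the probability in the lemma is at most $\binom s2\mathsf E[a(\Gamma_1)]$.

Let $\Gamma_0$ be $G(M,q)$ conditioned on containing the edge $\{1,2\}$. On $G(M,q)$, all pool pairs are equally likely to be asked. Hence

$$\mathsf E[a(\Gamma_0)]\le\theta:=Lt\Big/\binom M2 .$$

Note that $\theta\ge n^{-2}$. It suffices to prove that $\mathsf E[a(\Gamma_1)]\le40\theta$. We suppose otherwise and construct a test that contradicts PC.

*The test.* Let $N=\lceil n^{1-\varepsilon}\rceil$, so that $K\le N^{1/2-\varepsilon/2}$. Given a graph $G$ on $N$ vertices, build a random graph $\Gamma(G)$ on $M$ vertices as follows.

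1. Draw the edges incident to $1$ or $2$ with their distribution in $\Gamma_1$. Let $U$ be the set of common neighbors of $1$ and $2$.
2. If $|U|<q^2M/2$, abort. This has probability $e^{-\Omega(n)}$.
3. Place $G$ inside $U$ by a uniformly random injection. Make every remaining pair an edge independently with probability $q$.

Let $h(G)$ be the expectation of $a(\Gamma(G))$, counting an abort as $0$. Using $n^5$ independent runs, estimate $h(G)$ to within $\theta$, with failure probability $o(1)$. Accept if the estimate is at least $25\theta$. This is a circuit of size polynomial in $N$. Rounding the sampling probabilities to $n$ bits has a negligible effect.

*Planted input.* In $\Gamma_1$, given the edges at $1$ and $2$, the other $K$ clique vertices form a uniformly random subset of $U$. So for $G\sim G(N,q,K)$, the graph $\Gamma(G)$ is distributed as $\Gamma_1$, apart from aborts. Let $a'$ equal $a(\Gamma_1)$, or $0$ when the abort condition holds. Then $\mu:=\mathsf E[a']\ge39\theta$. We show that $h(G)$ is concentrated around $\mu$.

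Let $R=\lfloor(q^2M/2-K)/(N-K)\rfloor=\Omega(n^\varepsilon)$. In $\Gamma_1$, choose $R$ disjoint random blocks, each of $N-K$ non-clique vertices of $U$. Let $W_j$ be the randomly labeled graph induced on block $j$ and the $K$ clique vertices in $U$. When the abort condition holds, draw the $W_j$ afresh from $G(N,q,K)$ instead.

The graphs $W_j$ share only clique edges, which are always present. So they are independent samples of $G(N,q,K)$. Moreover, $\mathsf E[a'\mid W_j]=h(W_j)$.

Reweight the probability space by the density $a'/\mu$. Since $a'\le1$, the new law has relative entropy at most $\ln(1/\mu)\le2\ln n$ from the old one. Under the new law, each $W_j$ has density $h/\mu$ with respect to $G(N,q,K)$. Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. So each marginal has relative entropy at most $2\ln n/R$, and Pinsker's inequality gives

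$$\mathsf E\,\big|h(G)/\mu-1\big|\le\sqrt{4\ln n/R}=o(1).$$

Thus $h(G)\ge30\theta$ with probability $1-o(1)$, and the test accepts with probability $1-o(1)$.

*Null input.* For $G\sim G(N,q)$, apart from aborts, $\Gamma(G)$ is $\Gamma_0$ with $K$ random vertices forced into $U$. The likelihood ratio of this law to that of $\Gamma_0$ is

$$\frac{\binom{|U|}{K}}{\binom{M-2}{K}\,q^{2K}}\ \le\ \Big(\frac{|U|}{q^2(M-2)}\Big)^{K}.$$

Under this law, $|U|\le q^2(M-2)+\sqrt n\ln n$ except with probability $n^{-\omega(1)}$. On that event the ratio is at most $\exp\big(O(K\ln n/\sqrt n)\big)\le2$. Therefore $\mathsf E[h(G)]\le3\theta$. By Markov's inequality, the test accepts with probability at most $1/8+o(1)$. This contradicts PC. □

PROOF OF THEOREM 3. Lemmas 5 and 7, applied to the clusters of size at least $z$ and below $z$ respectively, give (a). For (b), Lemma 8 gives

$$\mathtt{pairs}_A(t)\le\mathtt{ideal}_z(t)+\sum_{s_i<z}\min(1,\kappa tp_i^2)\binom{s_i}2\le\Psi(\kappa t).$$

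For $t\ge n$, combine this with (a). For $t<n$, the sum is at most $\kappa n^{-2\varepsilon}|E^+|$, and Lemma 5 covers the first term. □

For $s\le\log_Ln$, Lemma 8 holds for all strategies, with no conjecture. To see this, take $\varepsilon=1/4$. The second moment of the likelihood ratio of $G(N,q,K)$ to $G(N,q)$ is then at most $1+\sum_{j\ge2}(K^2\sqrt n/N)^j=1+o(1)$, so no test distinguishes the two.

## 6. CONCLUSION

We determined the optimal recall curve of oracle-based ER up to constants, with every question counted. The curve is $\Phi$ without scores, $\Xi$ under sparse noise, and $\Psi$ for efficient strategies under constant noise. In each case, one strategy attains it without knowing the cluster sizes or the budget.

The first result is unconditional and covers every profile. The other two optimality claims need a constant fraction of singletons. The last also needs PC, excludes cluster sizes near $\sqrt n$, and has a vanishing additive error for budgets below $n$. Removing these restrictions remains open, as do intermediate noise levels and oracles that make mistakes. We have not optimized the constants, which are large, and we have not evaluated the strategies experimentally.
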